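# On the non-universality of finite-precision training: paying for symmetry in model size and epochs

Claude

*Autonomous unpublished manuscript*

## Abstract

Abbe and Boix-Adserà showed that the symmetries of training can make one explicit function hard to learn. Their bounds require either noisy population gradients or a cryptographic assumption. We prove unconditional bounds for finite-precision training with any optimizer, noiseless labels and many epochs. The cost of symmetry appears as a lower bound on the product of the model size $M$, in bits, and the number of epochs $q$.

Our master theorem extends the extractor-based memory–sample lower bounds from a nearly constant number of passes to any number, with optimal dependence on $q$. For parities on $d$ bits the tradeoff is $Mq=\Theta(d^2)$.

We then consider sequence models with $V$ tokens and context length $n$. For every task defined by a product in a finite group, we characterize the best loss of a one-epoch equivariant learner as a function of its size. The loss drops only at sizes of order $V^2,V^3,\dots$ and, up to a logarithm, $Vn$. Nilpotency classes determine which drops occur. The lower bounds hold for all $q$. In particular, for any polynomial budget of size and epochs, a three-cup shell game of suitable polynomial length requires $e^{\Omega(V)}$ examples.

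## 1 Introduction

Gradient descent on a hand-built network can imitate any efficient learning algorithm [AS20, AKM+21]. Networks used in practice start from i.i.d. weights, and Abbe and Boix-Adserà [AB22] showed that this has a price. Training is then symmetric under a large group, so it can learn a target only if it can learn the target's whole orbit.

They derived two kinds of lower bounds. The first is unconditional, but concerns population gradients with injected noise. The second concerns stochastic gradient descent (SGD), but needs noisy labels and the hardness of learning parities with noise. Some restriction is to be expected. Fitting a permutation orbit to a sample is an NP search problem, so a bound against all efficient symmetric learners would separate complexity classes.

A training run has a further limitation. Between two examples it remembers only its weights and optimizer state, and it sees an old example again only in the next epoch. This suggests a question:

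> *Does symmetry alone force a model of a given size, trained for a given number of epochs, to fail on a task that it can represent? How large must the model be before it can succeed?*

We use the notion of symmetry from [Ng04, AB22].

**Definition 1.1 (Equivariant learner).** Let a group $G$ act on the inputs. A randomized learner $\mathcal A$ is $G$-equivariant if, for every data set and every $g\in G$,
$$\mathcal A\big((x_i,y_i)_i\big)\overset{d}{=}\mathcal A\big((g(x_i),y_i)_i\big)\circ g .$$

**Examples.** SGD on a fully-connected (FC) network with Gaussian initialization is equivariant under rotations. A transformer, recurrent network or state-space model with i.i.d. token embeddings is trained equivariantly under permutations of the vocabulary. This second symmetry survives positional encodings, Adam and rounding.

**Summary of this work.** We prove a master theorem that bounds size times epochs from below, and show that its dependence on the number of epochs is optimal. We apply it to FC networks and to state tracking by sequence models. For state tracking it gives lower bounds against budgets of any polynomial order, with matching upper bounds for one epoch.

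### 1.1 Related work

Raz [Raz16] proved that learning a parity on $d$ bits in one pass takes $\Omega(d^2)$ bits of memory or exponentially many examples. Garg, Raz and Tal [GRT18] extended this to every problem whose matrix is an extractor; see also [BOY18]. Our Definition 3.1 is a version of their hypothesis, and our one-pass lemma descends from their potential argument. A cap on likelihood ratios relative to random labels also appears in the one-pass analysis of [SMT27].

Much less is known for several passes. For two passes, [GRT19] obtained memory $\Omega(d^{1.5})$ or $2^{\Omega(\sqrt d)}$ examples. The strongest result we know is by Lyu, Tal, Wu and Yang [LTWY23]. It recovers the one-pass bound for any constant number of passes, and extends to $o(\log\log d)$ passes. Theorem 3.2 loses only a factor $q$ in memory for $q$ passes, and keeps the exponential sample bound. Communication arguments [SVW16, DS18] give tradeoffs of a different kind, and our weaker bound for reshuffled data is in their spirit. Brown, Bun and Smith [BBS22] prove one-pass bounds for natural models, which decay as the stream gets longer.

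For neural networks, Barzilai and Shamir [BS26] prove lower bounds for plain SGD on multi-index models when the first layer is narrow. For automata, transformers of constant width and logarithmic depth can represent every task studied here, and solvability governs what constant depth can represent [LAG+23]. Statistical query lower bounds for automata appear in [GFNL25]. Such bounds do not by themselves constrain SGD with small batches [AKM+21].

### 1.2 Contribution 1: Lower bounds for training with many epochs

Suppose that learning $\ell$ bits about the unknown group element does not help to predict a label, except on an $e^{-k}$ fraction of examples.

**Theorem 1.2 (Informal statement of Theorem 3.2).** *An equivariant learner with $M$ bits of state, trained for $q$ epochs, needs either $Mq=\Omega(k\ell)$ or exponentially many steps.*

**Proof ideas.** Running $q$ epochs side by side, from guessed initial states, gives a one-pass program with $Mq$ bits. The guesses may be right with probability only about $2^{-Mq}$. This is far below the error terms of the usual one-pass arguments.

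We therefore prove a one-pass statement that holds even at very unlikely states. Each state excludes a small set of secrets. On runs that never exclude the true secret, the likelihood of each state is not much larger than under uninformative labels. We apply this to every interval of the data set. When the true secret is first excluded, the run splits into one example and three intervals that are still under control. The learner is thus still nearly ignorant, and is unlikely to have found a small set containing the secret.

**Application: From $G$-alignment to SGD.** A Boolean target with $G$-alignment $\mathcal C$, in the sense of [AB22], needs $Mq=\Omega(\log^2(1/\mathcal C))$ or $\mathcal C^{-\Omega(1)}$ steps. For parities this is tight for all $1\le q\le d$ (Section 3.1).

**Application: FC networks.** An explicit function of a Gaussian vector in $\mathbb R^d$ needs parameters times epochs of order $d^3/\log d$ (Section 3.2).

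### 1.3 Contribution 2: The model size needed for state tracking

In the *shell game*, each of $V$ tokens names a permutation of three cups, and each permutation has $V/6$ names. The input is $n$ uniformly random tokens. The label is the final position of a ball that starts under the first cup. A recurrent model with $O(V)$ parameters computes it for every $n$.

**Theorem 1.3 (Informal special case of Theorem 4.2).** *Let $V\ll n\le e^{o(V)}$. A vocabulary-equivariant learner cannot beat guessing on the shell game unless $Mq=\Omega(Vn)$ or it takes $e^{\Omega(V)}$ steps.*

The full theorem treats any finite group and any label that depends on the product. It identifies a chain of normal subgroups $N_1\supseteq N_2\supseteq\cdots$. At size $V^{c+1}$, a one-epoch learner can do as well as knowing the product modulo $N_c$, and no better.

**Proof ideas.** We bound high moments of the alignment by feeding one random word to $t$ independent relabelings of the task. This gives a random walk in a $t$-fold tensor product of representations. We show that it has a constant spectral gap except with probability $e^{-\Omega(Vt)}$. The gap persists up to $t\approx V^{r-1}$ in a group of nilpotency class $r$, and up to exponentially large $t$ in a group that is not nilpotent.

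## 2 Preliminaries

**Notation.** Logarithms are natural. An example is $z=(x,y)$, and $g(\mathcal D)$ is the law of $(g(x),y)$ for $z\sim\mathcal D$. Fix a test loss with values in $[0,1]$; it need not be the training loss. Let $R_{\mathcal D}(\mathcal A)$ be the expected test loss of $\mathcal A$ after training on i.i.d. examples from $\mathcal D$. Let $R^*(\mathcal D)$ be the infimum of the test loss over all predictors. If $\mathcal A$ is $G$-equivariant, then
$$R_{g(\mathcal D)}(\mathcal A)=R_{\mathcal D}(\mathcal A)\qquad\text{for all }g\in G. \tag{1}$$

### 2.1 Finite-precision training

**Definition 2.1.** An $(M,q,T)$-learner draws a random seed, independent of the data, and keeps a state in $\{0,1\}^M$. It reads $z_1,\dots,z_T$ in this order, $q$ times. Each new state is an arbitrary function of the seed, the step number, the old state and the current example. The seed and the final state determine the predictor. A *reshuffling* learner may use a different order in each epoch, chosen by the seed.

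Training $p$ parameters at $b$ bits each with SGD, momentum or Adam gives $M=O(pb)$. Batch gradients can be accumulated one example at a time, so every batch size is covered. For full-batch gradient descent, $q$ is the number of gradient steps. The initialization, frozen weights, learning-rate schedule and computation on a single example are not charged to $M$.

### 2.2 Token embeddings imply equivariance

**Assumption 2.2.** The input $x\in[V]^n$ enters the network only through rows $x_1,\dots,x_n$ of an embedding table. The rows are initialized i.i.d., independently of the other parameters. The optimizer, including its rounding, commutes with permutations of the rows, as coordinatewise optimizers do.

**Proposition 2.3.** *Under Assumption 2.2, training is equivariant under $S_V$ acting on each token.*

*Proof.* Couple the runs on the original and relabeled data by permuting the rows of the initial table. Both runs perform the same forward and backward computations. By induction, their tables differ by that permutation at every step, and all other parameters agree. ∎

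## 3 Lower bounds for training with many epochs

Consider distributions $\mathcal D_s$ indexed by a secret $s\sim\nu$, and a reference distribution $\mathcal D_0$. Assume that $\mathcal D_s$ has a density $L_s\le K$ with respect to $\mathcal D_0$.

**Definition 3.1.** The family is *$(k,\ell,\varepsilon)$-hidden behind $\mathcal D_0$* if every $h$ with $0\le h\le e^\ell$ and $\mathbb E_\nu h=1$ satisfies
$$\mathbb P_{z\sim\mathcal D_0}\Big[\,\big|\mathbb E_{s\sim\nu}[h(s)L_s(z)]-1\big|>\varepsilon\Big]\le e^{-k}.$$

**Theorem 3.2 (Size times epochs).** *For each $K\ge2$ there is $a>0$ with the following property. Suppose the family is $(k,\ell,\varepsilon)$-hidden behind $\mathcal D_0$, and $r:=\min(k,\ell,\log(1/\varepsilon))\ge1/a$. Every $(M,q,T)$-learner with*
$$Mq\le a\,k\ell\qquad\text{and}\qquad qT\le e^{ar}$$
*satisfies*
$$\mathbb E_{s\sim\nu}R_{\mathcal D_s}(\mathcal A)\ \ge\ R^*(\mathcal D_0)-e^{-ar}.$$
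*For reshuffling learners the same holds with $Mq\le ak$ in place of $Mq\le ak\ell$. If all $\mathcal D_s$ lie in the $G$-orbit of $\mathcal D$ and $\mathcal A$ is $G$-equivariant, the bound applies to $R_{\mathcal D}(\mathcal A)$.*

The proof is in Appendix A. The extractors of [GRT18] satisfy Definition 3.1, so their $\Omega(k\ell)$ memory bound becomes $\Omega(k\ell/q)$ for $q$ passes.

We usually check the hypothesis through moments. For even $t$, define the *alignment of order $t$* by
$$\mathcal C_t=\sup_{\|h\|_{L^2(\nu)}=1}\big\|\,\mathbb E_{s\sim\nu}[h(s)(L_s-1)]\,\big\|^2_{L^t(\mathcal D_0)} .$$

**Lemma 3.3.** *If $\mathcal C_t\le e^{-5r}$, the family is $(tr,r,e^{-r})$-hidden.*

*Proof.* A density $h\le e^r$ has $\|h\|_2\le e^{r/2}$. So the deviation in Definition 3.1 has $L^t$ norm at most $e^{-2r}$. Apply Markov's inequality. ∎

### 3.1 Application: From $G$-alignment to SGD

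Let $G$ be compact, let the input law be $G$-invariant, and let $f$ take values $\pm1$. The $G$-alignment of [AB22] is
$$\mathcal C=\sup_{\|u\|_2=1}\mathbb E_g\langle f\circ g,u\rangle^2 .$$
Take $\nu$ to be Haar measure and $\mathcal D_0$ to have uniformly random labels. Then $L_g-1=yf(g^{-1}x)$. An operator and its adjoint have the same norm, so $\mathcal C_2=\mathcal C$. Theorem 3.2 gives the following.

**Corollary 3.4.** *There is an absolute $a>0$ such that, if $\mathcal C\le a$, every $G$-equivariant learner with $Mq\le a\log^2(1/\mathcal C)$ and $qT\le\mathcal C^{-a}$ has classification error at least $1/2-\mathcal C^{a}$ on $f$.*

Parities show that the dependence on $q$ in Theorem 3.2 cannot be improved.

**Theorem 3.5.** *Consider a uniformly random parity on $d$ bits, with uniform inputs and noiseless labels. There is $a>0$ such that, for large $d$, every learner with $Mq\le ad^2$ and $qT\le e^{ad}$ has error at least $1/2-e^{-ad}$. Conversely, for each $1\le q\le d$, an $(O(d^2/q),q,O(d))$-learner recovers the parity with probability $0.99$.*

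The lower bound follows from $\mathcal C_2=2^{-d}$, which is Parseval's identity. The upper bound is the block Wiedemann method [Cop94], analyzed in Appendix B.1.

### 3.2 Application: FC networks with Gaussian initialization

Rounding does not commute with rotations, so here we model precision by a small isotropic perturbation. Consider single-example SGD, in a fixed order and with any step sizes:
$$\theta\leftarrow\Pi_B\big(\theta-\eta\nabla_\theta\,\mathrm{loss}(\theta;z)\big)+\xi,\qquad \xi\sim\mathcal N(0,\tau^2I).$$
Here $\Pi_B$ projects onto the ball of radius $B$. The noise $\tau$ may be far smaller than the update from one example.

**Theorem 3.6.** *Let $d$ be even, $x\sim\mathcal N(0,I_d)$ and $f(x)=\operatorname{sgn}\cos(x_1^2+\dots+x_{d/2}^2)$. Take any network with $p$ parameters whose input enters only through a dense first layer. Initialize that layer with i.i.d. centered Gaussians, independently of the rest. For each $C$ there is $a>0$ such that, for large $d$, if $B,1/\tau,T\le d^C$ and $pq\le ad^3/\log d$, then the expected classification error after $q$ epochs is at least $0.48$.*

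For example, a network of width $O(d)$ and polylogarithmic depth needs $d/\mathrm{polylog}(d)$ epochs on any data set of polynomial size. The proof is in Appendix B.2.

## 4 Characterizing state tracking by sequence models

Fix a finite group $\Gamma$ and a label map $\varphi$ on $\Gamma$. Let $\pi:[V]\to\Gamma$ be *balanced*, meaning that its fibers have equal size. Write $\pi(x)=\pi(x_1)\cdots\pi(x_n)$. The task $\mathcal D$ has $x$ uniform in $[V]^n$ and $y=\varphi(\pi(x))$.

Let $\operatorname{Spec}(\varphi)$ be the set of irreducible unitary representations $\rho$ such that $\sum_{\gamma:\varphi(\gamma)=y}\rho(\gamma)\ne0$ for some $y$. Recall that a group has *class at most $c$* if all commutators $[g_1,\dots,g_{c+1}]$ are trivial. Class at most $0$ means trivial, and class at most $1$ means abelian. We read "class at most $\infty$" as nilpotent.

**Definition 4.1.** For $c\in\{0,1,\dots,\infty\}$, let $N_c$ be the largest normal subgroup $N$ of $\Gamma$ with the following property: for every $\rho\in\operatorname{Spec}(\varphi)$, if $\rho(N)$ has class at most $c$, then $\rho(N)$ is trivial. Let $R_c$ be the best expected loss for predicting $\varphi(\gamma)$ from the coset $\gamma N_c$, with $\gamma$ uniform.

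The property is preserved under products of normal subgroups, so $N_c$ exists. We have $N_0=\Gamma$, so $R_0$ is the loss of the best constant prediction.

**Theorem 4.2.** *There are $a,A>0$, depending only on $\Gamma$, such that the following holds for $V\ge A$ and $AV\le n\le e^{aV}$.*

*(a) Impossibility. Let $0\le c\le\infty$. Every $S_V$-equivariant learner with $qT\le e^{aV}$ and*
$$Mq\le aV\min(n,V^{c+1})$$
*has $R_{\mathcal D}(\mathcal A)\ge R_c-e^{-aV}$. For reshuffling learners this holds when $Mq\le a\min(n,V^{c+1})$.*

*(b) Achievability. For $1\le c<\infty$, some $S_V$-equivariant $(AV^{c+1},1,AV)$-learner has loss at most $R_c+A/\sqrt V$. Some $S_V$-equivariant $(AVn\log V,1,AV)$-learner has loss at most $R^*(\mathcal D)+A/\sqrt V$.*

Thus, for $n\ge V^{c+1}$, the optimal one-epoch loss is $R_c+o(1)$ throughout the range $AV^{c+1}\le M\le aV^{c+2}$. Increasing the number of examples from $AV$ to $e^{aV}$ does not change it. The two parts are proved in Appendices C and D.

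### 4.1 Application: When size must grow with context length

If no nontrivial $\rho\in\operatorname{Spec}(\varphi)$ has a nilpotent image, then $N_\infty=\Gamma$. In that case even weak learning needs $Mq=\Omega(Vn)$.

For the shell game, $\Gamma=S_3$ and $\varphi(\gamma)=\gamma(1)$. Each level set contains one even and one odd permutation, so the sign representation is absent. The only other nontrivial irreducible representation is faithful, and $S_3$ is not nilpotent. This proves Theorem 1.3. With $n=V^C$, it rules out $Mq\le aV^{C+1}$, or $Mq\le aV^C$ with reshuffling, for any constant $C>1$.

If the label is instead the whole permutation, the sign representation is present. It forces $N_1\subseteq A_3$, and then $N_1$ is trivial because $A_3$ is abelian. So $O(V^2)$ bits suffice at every length covered by the theorem. The two tasks have the same solvable group, but need very different sizes.

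### 4.2 Application: Easy tasks that need large models

Abbe and Boix-Adserà ask for lower bounds beyond those implied by equivariance. Bounded size gives such bounds, of every polynomial order.

**Corollary 4.3.** *For each $r\ge2$ there is a task $(\Gamma,\varphi)$ with the following properties at length $n=V^r$. An $S_V$-equivariant polynomial-time algorithm learns it to error $0.01$. Every $S_V$-equivariant learner with $Mq\le aV^{r+1}$ and $qT\le e^{aV}$ has error at least $1/2-e^{-aV}$.*

*Proof.* Let $\Gamma$ be the upper unitriangular $(r+1)\times(r+1)$ matrices over $\mathbb F_2$, and let $\varphi$ be the top right entry. Multiplication by $z=I+E_{1,r+1}$ flips $\varphi$. Hence $\rho(z)\ne I$ for each nontrivial $\rho\in\operatorname{Spec}(\varphi)$. Since $z$ is an $r$-fold commutator, $N_{r-1}=\Gamma$, and Theorem 4.2(a) applies.

For the algorithm, expand the matrix product. The label is a linear function over $\mathbb F_2$ of the counts of subsequences of length at most $r$. There are $O(V^r)$ such counts, all computable in polynomial time. Gaussian elimination on $O(V^r)$ examples finds a consistent linear function, which generalizes by a union bound. Randomly permuting the vocabulary first makes the algorithm equivariant. ∎

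## 5 Discussion

The results have several limits. They use finite precision, or the small perturbation of Section 3.2, and do not cover exact real arithmetic. The full bound $k\ell$ is proved for a fixed order of examples, which includes full-batch training. With reshuffling we lose the factor $\ell$, and we do not know whether this loss is real.

The learners in Theorem 4.2(b) use exhaustive search. They show that no better one-epoch bound follows from size and symmetry alone, apart from constants and one logarithm. They do not show that gradient descent attains the thresholds. We have proved tightness for many epochs only for parities. Finally, the full parity question raised in [AB22] is not addressed here.

## Appendix A. Lower bound for many epochs: proof of Theorem 3.2

The last sentence of the theorem follows from (1). For the rest we fix the seed, so the learner is deterministic. Write $\mathbb P_s$ and $\mathbb P_0$ for i.i.d. examples from $\mathcal D_s$ and $\mathcal D_0$. Set
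$$W=2^{Mq},\qquad \eta=\frac1{7W^4},\qquad \theta=\frac{\eta}{TW},\qquad p=\frac{k}{2\log K},\qquad \Lambda=eK\,(9T/\theta)^{1/p}.$$
Then $\log\Lambda=O_K\big(1+(\log T+Mq)/k\big)$. For $a$ small enough,
$$p\ge1,\qquad T\le\min(1/\varepsilon,\,e^{k/2}),\qquad \Lambda\le e^{\ell/10}. \tag{2}$$

### A.1 Excluding secrets along one pass

A *program* has one start state, followed by at most $T$ layers of at most $W$ states each. Each example moves it deterministically to the next layer.

**Lemma A.1.** *In any program, each state $v$ can be given a set $S_v$ of secrets, empty for the start state, such that $\nu(S_v)\le\Lambda e^{-\ell}$ and the following holds. Say that a run reaches $v$ cleanly for $s$ if it reaches $v$, and $s\notin S_u$ for all its states $u$ up to and including $v$. Then, for all $s$ and $v$,*
$$\mathbb P_s[\text{reach }v\text{ cleanly for }s]\le\Lambda\big(\mathbb P_0[\text{reach }v]+\eta\big).$$

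*Proof.* Give the start state weight $w=1$. For later states set
$$w(v)=\theta+\sum_u w(u)\,\mathbb P_0[u\to v],$$
where $u$ ranges over the previous layer. The total added weight is at most $TW\theta=\eta$. So $w(v)\le\mathbb P_0[\text{reach }v]+\eta$, and each layer has total weight at most $2$.

Put $Q=Q'=1$ at the start state, and define recursively
$$Q_v(s)=\sum_uQ'_u(s)\,\mathbb P_s[u\to v],\qquad S_v=\{s:Q_v(s)>\Lambda w(v)\},\qquad Q'_v=Q_v\mathbf 1_{S_v^c}.$$
Then $Q'_v(s)$ is the probability of reaching $v$ cleanly, and $Q'_v\le\Lambda w(v)$. It remains to bound $\nu(S_v)$.

Suppose $\nu(S_{v^*})>\Lambda e^{-\ell}$, and let $h=\mathbf 1_{S_{v^*}}/\nu(S_{v^*})$. Then $h\le e^\ell/\Lambda$. Define
$$X_v=\frac{\mathbb E_\nu[hQ_v]}{w(v)},\qquad X'_v=\frac{\mathbb E_\nu[hQ'_v]}{w(v)}\le X_v,\qquad Y_u(z)=\frac{\mathbb E_{s\sim\nu}[h(s)Q'_u(s)L_s(z)]}{w(u)} .$$
By construction $X_{v^*}>\Lambda$. Let $\Phi_j=\sum_v w(v)X_v^p$, summed over layer $j$. We have
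$$w(v)X_v=\sum_u w(u)\,\mathbb E_0[\mathbf 1_{u\to v}Y_u],\qquad \sum_uw(u)\,\mathbb P_0[u\to v]\le w(v).$$
Apply Jensen's inequality for each $v$ and sum over $v$. This gives
$$\Phi_{j+1}\le\sum_{u}w(u)\,\mathbb E_0[Y_u^p].$$

If $X'_u\le1$, then $Y_u\le K$. Otherwise $hQ'_u/(w(u)X'_u)$ is a density bounded by $e^\ell$. Definition 3.1 then gives
$$\mathbb E_0[Y_u^p]\le X_u^p\big((1+\varepsilon)^p+K^pe^{-k}\big)\le\kappa X_u^p,\qquad \kappa:=(1+\varepsilon)^p(1+e^{-k/2}).$$
Hence $\Phi_{j+1}\le\kappa\Phi_j+2K^p$, with $\Phi_0=1$. By (2), $\kappa^T\le e^{p+1}$, so every $\Phi_j$ is at most $9T(eK)^p=\theta\Lambda^p$. But $w(v^*)X_{v^*}^p>\theta\Lambda^p$, a contradiction. ∎

### A.2 From bounded likelihood to loss

**Lemma A.2.** *Suppose the predictor is determined by a finite-valued statistic $\omega$ of the data. Let $\mathcal G$ be an event depending on $s$ and the data. Assume that $\mathbb P_s[\mathcal G,\omega]\le\Lambda\mu(\omega)$ for all $s$ and $\omega$, where $\sum_\omega\mu(\omega)\le2$. Then*
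$$\mathbb E_sR_{\mathcal D_s}(\mathcal A)\ge R^*(\mathcal D_0)-\varepsilon-e^{-k}-2\Lambda e^{-\ell}-\mathbb P[\mathcal G^c].$$

*Proof.* Discard the values $\omega$ with $\mathbb P[\mathcal G,\omega]\le\Lambda e^{-\ell}\mu(\omega)$. Within $\mathcal G$ they have total probability at most $2\Lambda e^{-\ell}$. Conditional on $\mathcal G$ and any other $\omega$, the secret has a density $h\le e^\ell$. The conditional expected loss is
$$\mathbb E_{z\sim\mathcal D_0}\big[\mathrm{loss}(z)\cdot\mathbb E_\nu[hL_s(z)]\big]\ge R^*(\mathcal D_0)-\varepsilon-e^{-k}.$$
Average over $\omega$, using that losses lie in $[0,1]$. ∎

### A.3 Many epochs in a fixed order

For $m\le q$, let $U^m_i$ list the states held after example $i$ in epochs $1,\dots,m$. The tuple $U^m_{i+1}$ is a function of $U^m_i$ and $z_{i+1}$. So each position $i$ and each $m$-tuple $u$ of states define a program that starts at $u$ and reads $z_{i+1},\dots,z_T$.

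Let $E^m(i,u;j,v)$ be the event that this program is at $v$ after example $j$. It depends only on $z_{i+1},\dots,z_j$. Apply Lemma A.1 to each of these programs separately, and call the resulting sets $S^m(i,u;j,v)$. For $m=0$ the events are certain and the sets are empty.

For $0\le i<j\le T$, say that the actual run *fails at $(m,i,j)$* if
$$s\in S^m(i,U^m_i;\,j,U^m_j).$$
Fix $(m,i,j)$. We bound the probability that the run fails there and at no triple with lexicographically smaller $(m,j)$.

Let $\sigma,u,v,v'$ be the values of $U^m_0,U^m_i,U^m_{j-1},U^m_j$. Here $\sigma_1$ is the initial state, and $\sigma_2,\dots,\sigma_m$ are the final states of epochs $1,\dots,m-1$. These values occur exactly when the following four events hold:
$$E_1=E^m(0,\sigma;i,u),\qquad E_2=E^m(i,u;j-1,v),\qquad E_3=E^m(j-1,v;j,v'),$$
$$E_4=E^{m-1}\big(j,(v'_1,\dots,v'_{m-1});\,T,(\sigma_2,\dots,\sigma_m)\big).$$
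Indeed, the four events force the values in epoch $1$, then those in epoch $2$, and so on. They depend on disjoint blocks of examples. Therefore
$$\sum_{\sigma,u,v,v'}\ \prod_{l=1}^4\mathbb P_0[E_l]=1. \tag{3}$$

Since there was no earlier failure, the runs in $E_1$, $E_2$ and $E_4$ are clean for $s$. For fixed $s,\sigma,u,v,v'$, cleanness of each run depends only on its own block of examples. We also have $\mathbb P_s[E_3]\le K\mathbb P_0[E_3]$. Finally, failure requires $s\in S^m(i,u;j,v')$, which has measure at most $\Lambda e^{-\ell}$. By independence of the blocks, the probability in question is at most
$$\Lambda e^{-\ell}\cdot K\Lambda^3\sum_{\sigma,u,v,v'}\mathbb P_0[E_3]\prod_{l\in\{1,2,4\}}\big(\mathbb P_0[E_l]+\eta\big)\ \le\ K\Lambda^4e^{-\ell}\,(1+7\eta W^4),$$
where we used (3).

Let $\mathcal G$ be the event that the run never fails. A union bound gives
$$\mathbb P[\mathcal G^c]\le2KqT^2\Lambda^4e^{-\ell}\le2Ke^{2ar-0.6\ell}.$$

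Take $\omega=U^q_T$. It determines both the predictor and $U^q_0$; write $U_0^q=\sigma(\omega)$. On $\mathcal G$, the program started at $(0,\sigma(\omega))$ reaches $\omega$ cleanly. So Lemma A.2 applies with
$$\mu(\omega)=\mathbb P_0[E^q(0,\sigma(\omega);T,\omega)]+\eta .$$
These events are disjoint, so $\sum_\omega\mu(\omega)\le2$. By (2), the total error in Lemma A.2 is at most $e^{-ar}$ for small $a$. ∎

### A.4 Reshuffling

With the seed fixed, the order of visits is fixed. The data sets that produce a given history of states form a product $A_1\times\dots\times A_T$. Each step replaces one factor by a set $A$. This set is determined by the states before and after the visits to that example. For a given step it therefore has at most $W^2$ possible values.

Let $\varepsilon'=\varepsilon+Ke^{-k/2}$. For small $a$ we have $T\varepsilon'\le1$. If $\mathcal D_0(A)\ge e^{-k/2}$, put
$$S_A=\{s:\mathcal D_s(A)>(1+\varepsilon')\mathcal D_0(A)\}.$$
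Then $\nu(S_A)<e^{-\ell}$. Otherwise, Definition 3.1 would bound the average of $\mathcal D_s(A)$ over $S_A$ by $(1+\varepsilon)\mathcal D_0(A)+Ke^{-k}\le(1+\varepsilon')\mathcal D_0(A)$.

Say that a step fails if $\mathcal D_0(A)<e^{-k/2}$ or $s\in S_A$. The first kind of failure has probability at most $KW^2e^{-k/2}$. If no earlier step failed, the history through this step has $\mathbb P_s$-probability at most $K(1+\varepsilon')^T\le eK$ times its $\mathbb P_0$-probability. A first failure of the second kind therefore has probability at most $eKe^{-\ell}$.

Sum over the $qT$ steps, using $Mq\le ak$. Then apply Lemma A.2, with $\omega$ the full history and $\mu$ its law under $\mathbb P_0$. ∎

## Appendix B. Parities and FC networks

### B.1 Proof of the achievability result of Theorem 3.5

For $q<14$, store $O(d)$ examples and solve the linear system. Otherwise let $b=\max(8,\lceil6d/q\rceil)$ and $r=\lceil d/b\rceil+1$, so that $3r+1\le q$.

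The first $d$ examples give $y=Xs$ over $\mathbb F_2$, with $X$ uniform. Draw uniform $d\times b$ matrices $P,Q$ from the seed. One pass can multiply a stored $d\times(b+1)$ matrix by $X$. In $2r$ passes and $O(db)$ bits, record the coefficients of the system
$$\sum_{i<r}P^\top X^{i+j+1}Q\,c_i=P^\top X^jy\qquad(0\le j<r).$$
Solve it for $c_i\in\mathbb F_2^b$, and compute $s'=\sum_{i<r}X^iQc_i$ in $r$ more passes.

The system is solvable if the columns of the matrices $X^iQ$, $i<r$, span $\mathbb F_2^d$. Any solution gives $Xs'=y$ if the columns of the matrices $(X^\top)^jP$, $j<r$, span. We bound the probability that the first condition fails; the second is symmetric.

Fix $v\ne0$, and let $j$ be the dimension of the span of $v^\top X^i$, $i<r$. These vectors all annihilate $Q$ with probability $2^{-jb}$. Each value $j<r$ has probability at most $2^{j-d}$, because each vector is uniform as long as its predecessors are independent. Summing over $v$ bounds the failure probability by
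$$2^{d-rb}+\sum_{j\ge1}2^{j-jb}\le5\cdot2^{-b}.$$

The matrix $X$ is invertible with probability at least $0.28$, so $s'=s$ with probability at least $0.24$. Run constantly many copies in parallel on disjoint examples. Use the last pass to test their outputs on fresh examples. ∎

### B.2 Proof of Theorem 3.6

A random rotation of $f$ is $f_P(x)=\psi(\|Px\|^2)$, where $\psi=\operatorname{sgn}\cos$ and $P$ is a uniform orthogonal projection of rank $d/2$. For independent $P,P'$, the space almost surely splits into $d/2$ orthogonal planes. On plane $j$, the two maps project onto lines at an angle $\vartheta_j$.

The sum $\sum_j\cos^2\vartheta_j=\operatorname{tr}(PP')$ has mean $d/4$. It is $2\sqrt d$-Lipschitz in the rotation, for the Frobenius norm. On $SO(d)$, an $L$-Lipschitz function exceeds its mean by $u$ with probability at most $e^{-\Omega(du^2/L^2)}$ [Mec19]. So, except with probability $e^{-\Omega(d^2)}$, the sum is at most $5d/16$. In that case at least $d/16$ planes have $\sin^2\vartheta_j\ge1/4$.

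Let $u,u'$ be odd integers. On such a plane, the eigenvalues of $uP-u'P'$ satisfy $|\lambda_1\lambda_2|\ge|uu'|/4$. Hence $(1+4\lambda_1^2)(1+4\lambda_2^2)\ge(1+|uu'|)^2$, and
$$\big|\mathbb E\,e^{\mathrm i\,x^\top(uP-u'P')x}\big|=\prod_\lambda(1+4\lambda^2)^{-1/4}\le(1+|uu'|)^{-d/32}.$$
The Fourier series of $\psi$ has only odd frequencies $u$, coefficients at most $1/|u|$, and uniformly bounded partial sums. It follows that $|\mathbb E f_Pf_{P'}|=O(2^{-d/32})$ for such a pair. For a density $h\le e^\ell$ we obtain
$$\mathbb E_x\big(\mathbb E_P[h(P)f_P(x)]\big)^2\le O(2^{-d/32})+e^{2\ell-\Omega(d^2)}.$$
By Markov's inequality, the orbit is $(\Omega(d),\Omega(d^2),e^{-\Omega(d)})$-hidden behind random labels.

Now round the projected vector, before adding $\xi$, to a grid of mesh $\tau/(100qT\sqrt p)$. Each transition changes by at most $1/(100qT)$ in total variation, so the whole run changes by at most $0.01$. The rounded vector serves as a state of $O(p\log d)$ bits, with the noise and initialization in the seed. Theorem 3.2 bounds the rounded learner's average error over the orbit. The original learner's average error is therefore at least $0.49-o(1)$.

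The original learner is rotation-equivariant: rotating the rows of the first layer preserves the initialization, the ball and the noise. Equation (1) finishes the proof. ∎

## Appendix C. State tracking: proof of the impossibility result of Theorem 4.2

Implicit constants depend only on $\Gamma$, and $V$ is large.

### C.1 Reduction to a spectral gap

Let $N=N_c$ and $\mathcal R=\{\rho\in\operatorname{Spec}(\varphi):\rho(N)\ne1\}$. For each $\rho\in\mathcal R$, the group $\rho(N)$ either has class at least $c+1$ or is not nilpotent.

Identify the vocabulary with $[m]\times\Gamma$ so that $\pi(i,\gamma)=\gamma$. For $s\in N^m$ put $\pi_s(i,\gamma)=s_i\gamma$, and let $\mathcal D_s$ have labels $\varphi(\pi_s(x))$. The map $(i,\gamma)\mapsto(i,s_i\gamma)$ permutes the vocabulary, so $\mathcal D_s$ is in the orbit of $\mathcal D$.

Under $\mathcal D_0$, let the label be $\varphi$ of a uniform element of $\pi(x)N$. Then $R^*(\mathcal D_0)=R_c$. Let $F_y$ be the indicator of $\varphi=y$, and let $F_y^N$ be its average over cosets of $N$. Since $\pi_s(x)\in\pi(x)N$,
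$$L_s(x,y)-1=\frac{(F_y-F_y^N)(\pi_s(x))}{F_y^N(\pi(x))}. \tag{4}$$
The denominator is at least $1/|\Gamma|$ on the support of $\mathcal D_0$, and $L_s\le|\Gamma|$. By Fourier inversion, $F_y-F_y^N$ is a bounded linear combination of matrix entries of representations in $\mathcal R$.

Give each $\rho\in\mathcal R$ its own set $I_\rho$ of at most $m/(2|\Gamma|)$ indices. Set $s_i=1$ on all other indices, which are at least half of $[m]$. Below we choose the law of $(\rho(s_i))_{i\in I_\rho}$ and lift it to $N$ arbitrarily. Doing this independently for each $\rho$ defines $\nu$.

Let $t$ be the largest even integer at most $\max\big(2,\ a_0\min(V^c,n/V)\big)$, for a small constant $a_0$. Then $Vt\le n$ and $Vt=\Omega(\min(n,V^{c+1}))$.

Fix $\rho\in\mathcal R$. Let $\rho_j=\rho$ for odd $j$, and let $\rho_j$ be its complex conjugate for even $j$. For independent $s^1,\dots,s^t\sim\nu$, define
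$$\mathsf W=\mathbb E_{i,\gamma}\bigotimes_{j=1}^t\rho_j(s^j_i\gamma).$$

**Proposition C.1.** *The law on $I_\rho$ can be chosen so that $\|\mathsf W\|\le1-\Omega(1)$, except with probability $e^{-\Omega(Vt)}$.*

*Proof of Theorem 4.2(a).* Let $F$ be a matrix entry of $\rho$. Expand the $t$-th power below over $t$ independent secrets. Because the tokens are independent, the expectation over $x$ is an entry of $\mathsf W^n$. Cauchy–Schwarz gives
$$\mathbb E_x\big|\mathbb E_s[h(s)F(\pi_s(x))]\big|^t\le\|h\|_2^t\,\big(\mathbb E\|\mathsf W\|^{2n}\big)^{1/2}\le\|h\|_2^t\,e^{-\Omega(Vt)} .$$
By (4) and the triangle inequality, $\mathcal C_t\le e^{-\Omega(V)}$. By Lemma 3.3 the family is $(\Omega(Vt),\Omega(V),e^{-\Omega(V)})$-hidden. Apply Theorem 3.2. ∎

### C.2 A criterion for the gap

Let $H=\rho(N)$ and $D=\dim\rho$. For $b\in\rho(\Gamma)^t$, let $U(b)$ be the tensor product of its coordinates, with the even coordinates complex conjugated. Put $S_i=(\rho(s_i^j))_{j\le t}\in H^t$. Then
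$$\mathsf W=(\mathbb E_iU(S_i))\,\Pi,$$
where $\Pi$ projects onto the vectors fixed by the diagonal copy of $\rho(\Gamma)$.

Take a unit vector $v$ in the range of $\Pi$, and set $\delta(b)=\|U(b)v-v\|$. This function is subadditive, is unchanged by inversion, and vanishes on diagonal elements. At least half of the $S_i$ are the identity, so
$$\|\mathbb E_iU(S_i)v\|^2=1-\tfrac12\mathbb E_{i,i'}\|U(S_i)v-U(S_{i'})v\|^2\le1-\tfrac14\mathbb E_i\delta(S_i)^2. \tag{5}$$

**Lemma C.2.** *Fix the secrets. Suppose there are a nontrivial abelian subgroup $B\le H$ and a random element $b\in B^t$ such that:*

1. *$\mathbb E\,\delta(b)^2=O(\mathbb E_i\delta(S_i)^2)$ for every such $v$;*
2. *every character $\chi=(\chi_j)$ of $B^t$ with at least $t/(2D)$ nontrivial coordinates has $\mathbb P[\chi(b)\ne1]=\Omega(1)$.*

*Then $\|\mathsf W\|\le1-\Omega(1)$.*

*Proof.* Decompose $v=\sum_\chi v_\chi$ under $B^t$. Let $Q_j$ project the $j$-th tensor factor onto the orthogonal complement of its $B$-fixed vectors. On that factor it has rank at least one. Since $v$ is diagonally invariant, we may average $Q_j$ over conjugation by $\Gamma$. Schur's lemma then gives $\langle v,Q_jv\rangle\ge1/D$.

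So, under the weights $\|v_\chi\|^2$, the mean fraction of nontrivial coordinates of $\chi$ is at least $1/D$. The characters in condition 2 therefore carry weight at least $1/(2D)$. Their values are roots of unity of bounded order, so
$$\mathbb E\,\delta(b)^2=\sum_\chi\|v_\chi\|^2\,\mathbb E|\chi(b)-1|^2=\Omega(1).$$
Combine this with condition 1 and (5). ∎

Both cases below use a standard code. For a fixed integer $o\ge2$, there are $c_1,\dots,c_L\in\mathbb Z_o^w$, with $L=\Theta(w)$, such that every nontrivial character of $\mathbb Z_o^w$ differs from $1$ on at least a quarter of them. Random vectors work, by Hoeffding's inequality and a union bound.

We take $w=\Theta(V)$, small enough that the indices used fit in $I_\rho$. For small $a_0$ and $a$ we have $t/2\le(w/2)^c$ and $t\le2^{w/2}$. Here we may treat any $c\ge\log_2|\Gamma|$ as $c=\infty$, since $N_c=N_\infty$ for such $c$.

### C.3 Proof of Proposition C.1 when $H$ is nilpotent

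We need a fact about random rank-one tensors, in the spirit of [BHH+20].

**Lemma C.3.** *Let $Y\subseteq(\mathbb F_p^w)^{\otimes j}$ be a subspace of dimension less than $(w/2)^j$. For independent uniform $\alpha_1,\dots,\alpha_j$, we have $\mathbb P[\alpha_1\otimes\dots\otimes\alpha_j\in Y]\le jp^{-w/2}$.*

*Proof.* For $j=0$ we have $Y=0$, which does not contain the empty product $1$. For $j\ge1$, call $\alpha$ bad if $Y_\alpha=\{\beta:\alpha\otimes\beta\in Y\}$ has dimension at least $(w/2)^{j-1}$. For independent vectors $\alpha$, the spaces $\alpha\otimes Y_\alpha$ form a direct sum inside $Y$. So the bad vectors span fewer than $w/2$ dimensions, and $\alpha_1$ is bad with probability at most $p^{-w/2}$. If it is not bad, apply induction to $Y_{\alpha_1}$. ∎

Let $H$ have class exactly $r\ge c+1$. The commutator $[g_1,\dots,g_r]$, read as $g_1$ when $r=1$, is a homomorphism in each argument and is not identically trivial. Choose the $g_l$ so that $z=[g_1,\dots,g_r]$ has prime order $p$, replacing $g_1$ by a power if needed. Put $B=\langle z\rangle$.

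Use the code with $o=p$ and the index set $[r]\times[L]$. A secret consists of uniform $\alpha_1,\dots,\alpha_r\in\mathbb F_p^w$, and
$$\rho(s_{(l,i)})=g_l^{\langle\alpha_l,c_i\rangle},$$
with exponents in $\{0,\dots,p-1\}$. For independent uniform $i_1,\dots,i_r$, let
$$b=[S_{(1,i_1)},\dots,S_{(r,i_r)}]\in B^t .$$
This is a word of bounded length, and each letter is uniform over $\Omega(m)$ indices. Condition 1 follows from subadditivity.

A character $\chi$ corresponds to coefficients $\lambda_j\in\mathbb F_p$. We have $\chi(b)\ne1$ exactly when $\langle X,c_{i_1}\otimes\dots\otimes c_{i_r}\rangle\ne0$, where
$$X=\sum_{j\le t}\lambda_j\,\alpha_1^j\otimes\dots\otimes\alpha_r^j .$$
If $X\ne0$, this has probability at least $4^{-r}$, by applying the code property to one factor at a time.

Fix $\chi$ as in condition 2. Select $t'=\lceil t/(2D)\rceil$ indices $j$ with $\lambda_j\ne0$, and fix the other secrets. Note that $t'\le t/2\le(w/2)^{r-1}$. Put $\beta_j=\alpha_1^j\otimes\dots\otimes\alpha_{r-1}^j$. By Lemma C.3, each selected $\beta_j$ lies in the span of the earlier selected ones with conditional probability at most $rp^{-w/2}$. So their rank is less than $t'/2$ with probability at most $2^{t'}(rp^{-w/2})^{t'/2}$.

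If the rank is at least $t'/2$, then $X$ is uniform, over the choice of the $\alpha_r^j$, on an affine space of dimension at least $wt'/2$. Hence $\mathbb P[X=0]\le e^{-\Omega(Vt)}$. A union bound over the $p^t$ characters proves condition 2 with the required probability. ∎

### C.4 Proof of Proposition C.1 when $H$ is not nilpotent

This case uses the link between invariant codes and expansion in semidirect products [ALW01, MW04].

Take a minimal non-nilpotent subgroup of $H$. By the structure theorem of Schmidt and Rédei (see [BER05]), it has the form $P\rtimes\langle\sigma\rangle$, where:

- $P$ is a $p$-group, and its commutator subgroup $P'$ is central in $P$;
- $E=P/P'$ is a nonzero vector space over $\mathbb F_p$;
- $\sigma$ has order $o$ coprime to $p$, and fixes no nonzero vector of $E$.

Use the code over $\mathbb Z_o$ and the index set $[2]\times[L]$. A secret consists of uniform $\alpha\in\{0,1\}^w$ and uniform $y_1,\dots,y_L\in P$, with
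$$\rho(s_{(1,i)})=\sigma^{\langle\alpha,c_i\rangle},\qquad\rho(s_{(2,i)})=y_i .$$
Define a homomorphism $\Sigma:\mathbb Z_o^w\to H^t$ by $\Sigma(u)=(\sigma^{\langle\alpha^j,u\rangle})_j$. For uniform $u$ and $i$, let
$$b'=\Sigma(u)\,S_{(2,i)}\,\Sigma(u)^{-1}\in P^t .$$
If $P$ is abelian, take $B=P$ and $b=b'$. Otherwise take $B=P'$ and $b=[(g,\dots,g),b']$, with $g$ uniform in $P$.

**Condition 1.** Let $v'$ be the component of $v$ orthogonal to the vectors fixed by all $\Sigma(u)$. Then $\delta(\Sigma(u))\le2\|v'\|$ for every $u$. Decomposing $v'$ into characters and using the code property gives $\mathbb E_i\delta(\Sigma(c_i))^2=\Omega(\|v'\|^2)$. Since $\Sigma(c_i)=S_{(1,i)}$, subadditivity gives condition 1.

**Condition 2.** Let $\kappa=1/(2D|P|)$. We claim that, except with probability $e^{-\Omega(Vt)}$, every tuple $(\lambda_j)$ of linear functionals on $E$ with at least $\kappa t$ nonzero members satisfies
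$$\mathbb P_{u,i}\Big[\sum_j\lambda_j(b'_j)\ne0\Big]\ge\frac14 . \tag{6}$$

If $P$ is abelian, this gives condition 2 directly. Otherwise, each map $y\mapsto\chi_j([g,y])$ is a character of $E$, since $P'$ is central. If $\chi_j\ne1$, this character is nontrivial for some $g$. So a single $g$ works for at least a $1/|P|$ fraction of these $j$, and (6) gives $\mathbb P[\chi(b)\ne1]\ge1/(4|P|)$.

To prove the claim, recall that $t\le2^{w/2}$. Each $\alpha^j$ therefore repeats an earlier one with conditional probability at most $2^{-w/2}$. There are fewer than $\kappa t/2$ repeats, except with probability $2^t2^{-w\kappa t/4}$. Fix such $\alpha^j$, and fix $(\lambda_j)$. For $y\in E^t$ define
$$F_y(u)=\sum_j\lambda_j\big(\sigma^{\langle\alpha^j,u\rangle}\cdot y^j\big),\qquad u\in\mathbb Z_o^w .$$
These functions form a translation-invariant linear space $\mathcal F$ over $\mathbb F_p$.

Its dimension $k'$ is at least $\kappa t/2$. To see this, diagonalize $\sigma$ over the algebraic closure of $\mathbb F_p$. All its eigenvalues $\zeta$ differ from $1$. The $j$-th summand is a combination of characters $u\mapsto\zeta^{\langle\alpha^j,u\rangle}$, and each such character determines $\alpha^j\in\{0,1\}^w$. Distinct characters are linearly independent. Hence nonzero summands with distinct $\alpha^j$ are linearly independent.

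We now use the information-set argument for group codes (see [BM06]). There is a set of $k'$ points on which a uniform $F\in\mathcal F$ takes independent uniform values. Every translate of this set has the same property. The fraction $\operatorname{wt}(F)$ of nonzero values of $F$ is the average of the corresponding fractions over these translates. Jensen's inequality gives
$$\mathbb E\,e^{-k'\operatorname{wt}(F)}\le\Big(\frac{1+e^{-1}}2\Big)^{k'}\le e^{-3k'/8}.$$

The left side of (6) is the average weight of $L$ independent uniform members of $\mathcal F$. By Markov's inequality it is below $1/4$ with probability at most $e^{-k'L/8}=e^{-\Omega(Vt)}$. A union bound over the $|E|^t$ tuples proves the claim. Lemma C.2 completes the proof. ∎

## Appendix D. State tracking: proof of the achievability result of Theorem 4.2

We give a learner that works for every balanced $\pi$. Applying a uniformly random vocabulary permutation, drawn from the seed, makes it equivariant.

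**A chain of subgroups.** Start with $K_0=\Gamma$. If $K_j\supsetneq N_c$, then by Definition 4.1 some $\rho_j\in\operatorname{Spec}(\varphi)$ has $\rho_j(K_j)$ nontrivial and of class at most $c$. Put $K_{j+1}=K_j\cap\ker\rho_j$. The subgroup $\rho_j(N_c)$ also has class at most $c$, so it is trivial and $K_{j+1}\supseteq N_c$. The chain reaches $N_c$ in $O(1)$ steps.

**One stage.** The learner keeps a list $\mathcal L_j$ of $O(1)$ maps $[V]\to\Gamma/K_j$ that contains $\pi$ modulo $K_j$. The *candidates* are the balanced maps $\tau:[V]\to\Gamma/K_{j+1}$ that reduce to a member of $\mathcal L_j$.

Write $\rho=\rho_j$, and choose a label $y_0$ witnessing $\rho\in\operatorname{Spec}(\varphi)$. Set
$$Z(\tau)=\mathbb E_{\mathcal D}\big[\mathbf 1_{y=y_0}\,\rho(\tau(x))\big].$$
For the true map, $\|Z\|_F$ is a known constant $\zeta>0$. There are at most $|\Gamma|^V$ candidates. So $O(V)$ fresh examples estimate every $Z(\tau)$ within $\zeta/4$, except with probability $e^{-V}$. Let $\mathcal L_{j+1}$ consist of the candidates whose estimate has norm greater than $\zeta/2$. It contains the true map.

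**The list stays short.** Suppose $\rho\circ\tau$ is not constant on the fibers of $\pi$. Let $B_\gamma$ be its average on $\pi^{-1}(\gamma)$, and let $\Delta=I-\mathbb E_\gamma B_\gamma^*B_\gamma$. Then
$$\operatorname{tr}\Delta=\mathbb E_{x_1}\|\rho(\tau(x_1))-B_{\pi(x_1)}\|_F^2=\Omega(1/V).$$
For any vector $v$ and independent uniform $\gamma_1,\gamma_2$,
$$\mathbb E\|B_{\gamma_1}B_{\gamma_2}v\|^2\le\mathbb E\|B_{\gamma_1}\rho(\tau(x_2))v\|^2=\Big(1-\frac{\operatorname{tr}\Delta}{\dim\rho}\Big)\|v\|^2 .$$
The inequality is Jensen's. The equality is Schur's lemma, since $\tau(x_2)$ is uniform.

Conditioning on the values $\gamma_l=\pi(x_l)$ and iterating gives
$$\|Z(\tau)\|_F^2\le\mathbb E\|B_{\gamma_1}\cdots B_{\gamma_n}\|_F^2\le\dim\rho\cdot e^{-\Omega(n/V)} .$$
For $n\ge AV$ this is at most $(\zeta/4)^2$, so $\tau$ is rejected. A candidate is determined by its reduction modulo $K_j$ together with $\rho\circ\tau$. Therefore $|\mathcal L_{j+1}|\le|\Gamma|^{|\Gamma|}|\mathcal L_j|$. The learner stops if this bound is exceeded.

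**Memory.** For each member of $\mathcal L_j$, fix a lift $\tau_0$ to $\Gamma/K_{j+1}$. Its candidates have the form $\tau(u)=\kappa_u\tau_0(u)$, where $\kappa\in Q^V$ and $Q=K_j/K_{j+1}\cong\rho(K_j)$. With $g_l=\tau_0(x_1\cdots x_{l-1})$,
$$\tau(x)=\Big(\prod_{l=1}^ng_l\,\kappa_{x_l}\,g_l^{-1}\Big)\tau_0(x).$$
View the product in parentheses as a function of $\kappa$. It lies in the group generated, under pointwise multiplication, by the $O(V)$ functions $\kappa\mapsto g\kappa_ug^{-1}$.

This group has class at most $c$ and exponent dividing $|\Gamma|$. Its $i$-th lower central factor is generated by $O(V^i)$ commutators, so its order is $2^{O(V^c)}$; this count is classical [Hig67]. Thus $O(V^c)$ bits per example suffice to evaluate all candidates later. A stage stores $O(V)$ examples in this form, using $O(V^{c+1})$ bits.

**The predictor.** Each $\tau$ in the last list gives a predictor, which makes the optimal prediction for the coset $\tau(x)$. The true map has loss $R_c$. Choosing the best of these $O(1)$ predictors on $V$ fresh examples adds $O(1/\sqrt V)$ to the expected loss.

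For the second assertion, store the examples verbatim, at $O(n\log V)$ bits each, and drop the restriction on the class. The chain then ends at $\bigcap_{\rho\in\operatorname{Spec}(\varphi)}\ker\rho$. By Fourier inversion, $\varphi$ is constant on the cosets of this subgroup. The resulting loss is at most $R^*(\mathcal D)+O(1/\sqrt V)$. ∎
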